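# Sharp Score-Dependent Bounds for Multi-Class Deep Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove new margin guarantees for convex ensembles of multi-class base classifiers drawn from several families. They strengthen the bound of Kuznetsov, Mohri, and Syed [2014] by exploiting the size of the score given to the correct class, which is typically small when classes are numerous. Our general bound holds under the same assumptions as theirs. Its Rademacher term is never larger, its remaining term has no logarithm of the sample size, and that term shrinks as the square root of the score. We show that it is optimal up to a universal constant, for arbitrary mixture weights. For decision trees with $n$ nodes and $c>n$ equiprobable classes, we show that the worst-case generalization gap at margin $\rho$ is $n/(\rho\sqrt{cm})$, up to logarithms that do not involve the sample size $m$. Thus the factor $c$ of the original bound, which later work had made logarithmic, becomes $\sqrt{n/c}$.

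## 1 Introduction

Boosting algorithms return a convex combination of base classifiers. The generalization of such a combination is usually explained by margin bounds [Schapire et al., 1998, Koltchinskii and Panchenko, 2002], which charge for the complexity of the whole base set. When that set is a union of families $H_1,\ldots,H_p$, Cortes, Mohri, and Syed [2014] showed that each family need only be charged in proportion to its mixture weight.

Kuznetsov, Mohri, and Syed [2014] extended that result to $c$ classes. In the notation of Section 2, their main theorem states that, with high probability, every ensemble $f=\sum_t\alpha_th_t$ with $h_t\in H_{k_t}$ satisfies

$$R(f)\le \widehat R_{S,\rho}(f)+\frac{8c}{\rho}\sum_{t}\alpha_t\mathfrak R_m(\Pi_1(H_{k_t}))+O\left(\sqrt{\frac{\log p}{\rho^2m}\log\frac{c^2\rho^2m}{4\log p}}\right).\tag{1}$$

Later work has followed two directions. The first reduces the factor $c$. Cortes et al. [2016] replaced $c\,\mathfrak R_m(\Pi_1(H_k))$ with a vector Rademacher complexity, but kept the last term of (1). Covering arguments give a square-root or logarithmic dependence on $c$ in terms of worst-case complexities, at the price of logarithms of $m$ [Lei et al., 2019, Foster and Rakhlin, 2019, Reeve and Kabán, 2020]. The second direction seeks tight bounds for binary voting classifiers [Grønlund et al., 2019, Larsen and Schalburg, 2025, Høgsgaard, 2026].

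The multi-class bounds above measure the margin against the range $[0,1]$ of the base classifiers, which hides a further dependence on $c$. A tree with $n$ nodes is correct on at most a fraction $(n+1)/c$ of a balanced distribution. The scores and margins of a tree ensemble are therefore $O(n/c)$ on most examples. Small scores, however, can be estimated accurately from few sampled classifiers. Koltchinskii and Panchenko [2005] used a related variance argument for two classes and a single family. We determine what it yields with many competing classes and with families of different complexities.

In Section 2, we give a bound for arbitrary families, based on a margin normalized by the score of the correct class, and derive from it a strengthening of (1). In Section 3, we show that for families of polynomial growth it is enough for this score to be small on average, and we apply the result to decision trees. In Section 4, we give lower bounds for both results. The proofs are in Appendices A to C, and Appendix D compares our results and techniques with earlier ones.

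## 2 Score-dependent learning guarantee for convex ensembles

Let $\mathcal X$ be the input space and $\mathcal Y=\{1,\ldots,c\}$, with $c\ge2$. The sample $S=((x_1,y_1),\ldots,(x_m,y_m))$ is drawn i.i.d. from a distribution $\mathcal D$. For a scoring function $f$, the margin, the error and the empirical margin error are

$$\rho_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y'),\qquad R(f)=\Pr_{\mathcal D}[\rho_f\le0],\qquad \widehat R_{S,\rho}(f)=\Pr_S[\rho_f\le\rho].$$

The letter $C$ denotes a universal constant whose value may change from line to line. We make the usual measurability assumptions.

Let $H_1,H_2,\ldots$ be finitely or countably many families of functions from $\mathcal X\times\mathcal Y$ to $[0,1]$. Let $\mathcal F$ be the set of convex combinations $f=\sum_{t=1}^T\alpha_th_t$ with $h_t\in H_{k_t}$, each taken together with its representation. We use three quantities attached to the families.

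- Numbers $\ell_k\ge1$ with $\sum_ke^{-\ell_k}\le1$. With $p$ families, one can take $\ell_k=\log(ep)$.
- A number $B\in[1,c]$ such that $\sum_yh(x,y)^2\le B$ for all $x$ and all base classifiers $h$. The choice $B=c$ is always valid. The choice $B=1$ is valid when the base classifiers output labels or distributions over labels.
- The vector Rademacher complexity, defined with independent uniform signs $\sigma_{i,y}$ by

$$\mathfrak G_m(H)=\frac1m\,\mathrm E\Big[\sup_{h\in H}\sum_{i=1}^m\sum_{y\in\mathcal Y}\sigma_{i,y}h(x_i,y)\Big]\le c\,\mathfrak R_m(\Pi_1(H)).\tag{2}$$

Here $\mathfrak R_m$ is the ordinary Rademacher complexity and $\Pi_1(H)=\{x\mapsto h(x,y):h\in H,\,y\in\mathcal Y\}$. The inequality follows by taking a separate supremum for each $y$.

We normalize the margin with

$$v_f(x,y)=f(x,y)\log\big(e\,\kappa_f(x,y)\big),\qquad \kappa_f(x,y)=\sum_{y'\in\mathcal Y}\frac{f(x,y')^2}{f(x,y)^2},$$

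where $v_f=0$ if $f(x,y)=0$. At a correctly classified point, $\kappa_f\in[1,c]$ is an effective number of contending classes. For $\rho,\theta\in(0,1]$, define

$$\widehat R_{S,\rho,\theta}(f)=\Pr_S\big[\rho_f\le\max(\rho,\theta\sqrt{v_f})\big],$$

$$\Xi_{\rho,\theta}(f)=\min_{I\subseteq[1,T]}\bigg\{\frac{\sqrt{\log(eB)}}{\rho}\sum_{t\in I}\alpha_t\sqrt{\ell_{k_t}}+\frac1\theta\Big(\sum_{t\notin I}\alpha_t\ell_{k_t}\Big)^{1/2}\bigg\}.$$

**Theorem 1.** *Fix $\rho,\theta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$R(f)\le\widehat R_{S,\rho,\theta}(f)+\frac8\rho\sum_{t=1}^T\alpha_t\mathfrak G_m(H_{k_t})+C\,\frac{\Xi_{\rho,\theta}(f)}{\sqrt m}+\sqrt{\frac{\log\frac1\delta}{2m}}.$$

The proof is in Appendix A. To compare the theorem with (1), define for $a\in(0,1]$

$$\beta_a=\min\Big\{\log(ec),\,2\log\frac{eB}a\Big\},\qquad K_a(f)=\min_{I\subseteq[1,T]}\bigg\{\sum_{t\in I}\alpha_t\sqrt{\ell_{k_t}}+\Big(a\sum_{t\notin I}\alpha_t\ell_{k_t}\Big)^{1/2}\bigg\}.\tag{3}$$

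By convexity, $\kappa_f\le B/f(x,y)^2$. Also, $s\mapsto s\log(eB/s)$ increases on $(0,1]$. Together with $\kappa_f\le c$, this gives

$$\rho_f(x,y)>0\ \text{ and }\ f(x,y)\le a\quad\Longrightarrow\quad v_f(x,y)\le a\beta_a.\tag{4}$$

Fix $a\in[\rho,1]$ and choose $\theta=\rho/\sqrt{a\beta_a}$. For every $f$ with $\max_if(x_i,y_i)\le a$, the empirical term is then the ordinary margin error, and Theorem 1 gives

$$R(f)\le\widehat R_{S,\rho}(f)+\frac8\rho\sum_t\alpha_t\mathfrak G_m(H_{k_t})+C\,\frac{K_a(f)}\rho\sqrt{\frac{\beta_a}m}+\sqrt{\frac{\log\frac1\delta}{2m}}.\tag{5}$$

The choice $a=1$ places no restriction on $f$. With $\ell_k=\log(ep)$ and (2), it shows that every $f\in\mathcal F$ satisfies

$$R(f)\le\widehat R_{S,\rho}(f)+\frac{8c}\rho\sum_t\alpha_t\mathfrak R_m(\Pi_1(H_{k_t}))+\frac C\rho\sqrt{\frac{\log(eB)\log(ep)}m}+\sqrt{\frac{\log\frac1\delta}{2m}}.\tag{6}$$

This special case already removes the logarithm of $m$ from (1). When $B=1$, it also removes $c$ from the term involving $p$.

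The larger gain comes from $a<1$. The quantity $K_1(f)$ is the weighted average $\sum_t\alpha_t\sqrt{\ell_{k_t}}$. The quantity $K_a(f)$ is never larger, and it is smaller by the factor $\sqrt a$ when the $\ell_{k_t}$ are equal. Since the families are arbitrary, they can also be split into smaller ones. This moves complexity out of the Rademacher term and into the term that benefits from $\sqrt a$. For finite families split into singletons, the Rademacher term vanishes.

## 3 Guarantees in terms of the average score

In this section, we replace the bound on each score in (5) with a bound on the average score. For label predictors, this is simply the weighted average accuracy of the base classifiers.

### 3.1 Families of polynomial growth

We index the families by their size. Assume that, for some $\Gamma\ge e$ and all $k,M\ge1$,

$$H_k\text{ has at most }(\Gamma M)^k\text{ distinct restrictions to any set }\{x_1,\ldots,x_M\}\times\mathcal Y.\tag{7}$$

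For label predictors of Natarajan dimension $k$, this holds with $\Gamma=c^2$ [Natarajan, 1989]. For $\{0,1\}$-valued families of VC-dimension $k$ over $\mathcal X\times\mathcal Y$, it holds with $\Gamma=2c$ by Sauer's lemma. We take $\ell_k=k$ in (3).

**Theorem 2.** *Assume (7), and fix $0<\rho\le a\le1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F$ with $\mathrm E_{(x,y)\sim\mathcal D}[f(x,y)]\le a$ satisfies*

$$R(f)\le\widehat R_{S,\rho}(f)+C\log\Big(\frac ea\Big)\sqrt{\frac{D\log(\Gamma D)}m}+\sqrt{\frac{\log\frac1\delta}{2m}},\qquad\text{where }D=\frac{\beta_aK_a(f)^2}{\rho^2}.$$

The proof is in Appendix B. The empirical term is exactly that of (1).

### 3.2 Decision trees

We consider the base classifiers used by Kuznetsov et al. [2014]. These are binary trees over $\mathbb R^d$ with a threshold question at each internal node and a distribution $h_l$ over $\mathcal Y$ at each leaf $l$. Such a tree is a convex combination of trees with the same questions and a single label at each leaf, so it suffices to treat the latter.

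With $k\ge1$ internal nodes, there are at most $4^k$ shapes, $(d(M+1))^k$ choices of questions on $M$ points, and $c^{k+1}$ labelings. Thus (7) holds with $\Gamma=8dc^2$, and $B=1$.

If every class has probability at most $\pi$, a tree with $k$ internal nodes satisfies

$$\mathrm E_{\mathcal D}[h(x,y)]=\sum_l\sum_{y'}\Pr[x\in l,\,y=y']\,h_l(y')\le(k+1)\pi.$$

Suppose that the classes are equiprobable and that $\sum_t\alpha_tk_t\le n$. Then Theorem 2 applies with $a=(n+1)/c$, and $K_a(f)\le\sqrt{an}$. This proves the following.

**Corollary 3.** *Assume that the classes are equiprobable. Fix an integer $1\le n<c$, a margin $0<\rho\le n/c$, and $\delta\in(0,1)$. With probability at least $1-\delta$, every ensemble of trees whose weighted average number of internal nodes is at most $n$ satisfies*

$$R(f)\le\widehat R_{S,\rho}(f)+C\,\frac{n}{\rho\sqrt{cm}}\,\log^{3/2}\Big(\frac{ec}n\Big)\sqrt{\log\frac{dc}\rho}+\sqrt{\frac{\log\frac1\delta}{2m}}.$$

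The condition on $\rho$ excludes little. By Markov's inequality, the margin exceeds $\lambda(n+1)/c$ on at most a fraction $1/\lambda$ of the distribution. Up to logarithmic factors, the available bounds compare as follows.

| Result | Complexity term for trees with $n<c$ nodes |
|---|---|
| Kuznetsov et al. [2014] | $c\cdot\rho^{-1}\sqrt{n/m}$ |
| Cortes et al. [2016], with Massart's lemma | $\rho^{-1}\sqrt{n/m}$ |
| Corollary 3, matched by Theorem 5 | $\sqrt{n/c}\cdot\rho^{-1}\sqrt{n/m}$ |

For example, take trees of constant size and a margin of order $1/c$. The three bounds become informative at sample sizes of order $c^4$, $c^2$ and $c$, respectively, again up to logarithms.

## 4 Lower bounds

Our first lower bound shows that $K_a$ is the correct function of the mixture weights and of the score level.

**Theorem 4.** *Let $c\ge2$, $a\in(0,1]$ and $0<\rho\le a/200$. Let $(\alpha_1,\ldots,\alpha_T)$ be any mixture weights, let $\ell_1,\ldots,\ell_T\ge1$, and let $K$ be the value of $K_a$ in (3) for $k_t=t$. Assume that, for every $t$,*

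$$20\log\frac{TK\log_2c}\rho\le\ell_t\le\Big(\frac K{200\rho}\Big)^2.$$

*Then there are a distribution $\mathcal D$ and finite sets $G_1,\ldots,G_T$ of $[0,1]$-valued functions, with $\sum_t|G_t|e^{-\ell_t}\le1$, for which the following holds. For every $m\ge K^2\rho^{-2}\log_2c$, with probability at least $1/2$, some $f=\sum_t\alpha_tf_t$ with $f_t\in\operatorname{conv}(G_t)$ satisfies $f(x,y)\le a$ on the support of $\mathcal D$ and*

$$R(f)\ge\widehat R_{S,\rho}(f)+\frac K{2800\,\rho}\sqrt{\frac{\log_2c}m}.$$

Treat each member of $G_t$ as a singleton family with the number $\ell_t$. The Rademacher term of (5) is then zero, and for fixed $\delta$ the bound (5) matches Theorem 4 up to a universal constant. In particular, take $T=1$, $a=1$ and $\ell_1=\log p$, with $\rho\le1/200$ and $p\ge(\rho^{-1}\log_2c)^{40}$. The exact order of the last term of (1) is then $\rho^{-1}\sqrt{\log c\,\log p/m}$.

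Our second lower bound matches Corollary 3 up to its logarithmic factors.

**Theorem 5.** *Let $3\le n<c$, $0<\rho\le n/(100c)$ and $d\ge\rho^{-8}$. There is a distribution over $\mathbb R^d\times\mathcal Y$ with equiprobable classes for which the following holds. For every $m\ge n^2/(c\rho^2)$, with probability at least $1/2$, some ensemble $f$ of trees with at most $n$ internal nodes satisfies*

$$R(f)\ge\widehat R_{S,\rho}(f)+\frac n{200\,\rho\sqrt{cm}}.$$

Both proofs are in Appendix C.

## 5 Conclusion

We strengthened the multi-class deep boosting guarantee by making it depend on the score of the correct class. The new complexity term is optimal up to a constant in the range of Theorem 4. For decision trees with balanced classes, the worst-case gap at a fixed margin decreases with the number of classes, and we determined it up to logarithms. Those logarithms remain open. Our universal constants are large and have not been optimized, so the improvements concern rates rather than numerical values on small samples.

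## A Proof of Theorem 1

As in Schapire et al. [1998], we replace $f$ with a sampled ensemble. We only ask that it behave correctly at each point with constant probability (Lemma 6). A contraction argument then removes the remaining error (Lemma 7). Both lemmas are stated and proved after the main argument.

### A.1 Sampled ensembles

We may assume that $\theta^2\le\rho$. Indeed, $v_f\ge f(x,y)\ge\rho_f$, so $\rho_f>\theta\sqrt{v_f}$ implies $\rho_f>\theta^2$. If $\rho<\theta^2$, replacing $\rho$ with $\theta^2$ therefore leaves the empirical term unchanged and does not increase the others.

Fix $f$, write $\Xi=\Xi_{\rho,\theta}(f)$, and let $I$ attain the minimum defining $\Xi$. Since $\rho,\theta\le1\le\ell_k$, we have $\Xi\ge1$. Set $r=\lceil\Xi\rceil\le2\Xi$ and $C_0=6\cdot24^3$, and let

$$w_t=\frac{\rho\sqrt{\ell_{k_t}}}{C_0\,r\sqrt{\log(eB)}}\quad(t\in I),\qquad w_t=\frac{\theta^2}{C_0}\quad(t\notin I).$$

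Let $N_t$ be independent Poisson variables with means $\alpha_t/w_t$. The sampled ensemble is $g=\sum_tN_tw_th_t$, and $\mathrm E[g]=f$.

A *type* $\omega$ consists of an integer $r\ge1$ and a finite sequence of pairs $(k,\text{bit})$. The type of $g$ consists of $r$ and the pairs $(k_t,1_{t\in I})$, each repeated $N_t$ times. A type determines the weight of each of its entries through the formulas above. Let $G_\omega$ be the set of all sums, with these weights, of one member of $H_k$ for each entry $(k,\text{bit})$. The sets $G_\omega$ do not depend on $f$, and $g$ belongs to the one indexed by its type.

Define the *length* of a type as $\Lambda_\omega=r+3\sum\ell_k$, where the sum runs over its entries. Since $\sum_ke^{-3\ell_k}\le e^{-2}$,

$$\sum_\omega e^{-\Lambda_\omega}\le\sum_{r\ge1}e^{-r}\sum_{N\ge0}(2e^{-2})^N<1.\tag{8}$$

For the type of $g$,

$$\mathrm E[\Lambda_\omega]=r+3\sum_t\frac{\alpha_t\ell_{k_t}}{w_t}\le r+3C_0(r\,\Xi+\Xi^2)\le(2+9C_0)\,\Xi^2.\tag{9}$$

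Finally, for $s\ge0$ let $\mu(s)=\max(\rho,\theta\sqrt s)$ and $\varphi(s)=s-\mu(s)/6$. Define the shifted margin

$$\Delta_g(x,y)=\varphi(g(x,y))-\max_{y'\ne y}g(x,y').$$

Since $\theta^2\le\rho$, the function $\mu$ is non-decreasing and $\frac12$-Lipschitz. Hence $\varphi$ is non-decreasing and 1-Lipschitz.

### A.2 Main argument

*Proof of Theorem 1.* Let $\Phi(u)=\min(1,\max(0,1-\frac{3u}{2\rho}))$ and $\Psi_\omega=\{\Phi\circ\Delta_{g'}:g'\in G_\omega\}$.

We use the vector contraction inequality of Maurer [2016]. It states that, if each $\phi_i:\mathbb R^c\to\mathbb R$ is $L$-Lipschitz for the Euclidean norm, then for any set $G$ of scoring functions

$$\mathrm E_\sigma\sup_{g'\in G}\sum_i\sigma_i\phi_i(g'(x_i,\cdot))\le\sqrt2L\,\mathrm E_\sigma\sup_{g'\in G}\sum_{i,y}\sigma_{i,y}g'(x_i,y).$$

As a function of the score vector, $\Phi\circ\Delta$ is $\frac{3\sqrt2}{2\rho}$-Lipschitz. Moreover, $\mathfrak G_m$ is additive over nonnegatively weighted sums of families. For the type $\omega$ of $g$, this gives $\mathfrak R_m(\Psi_\omega)\le\frac3\rho\sum_tN_tw_t\mathfrak G_m(H_{k_t})$, and so

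$$\mathrm E[\mathfrak R_m(\Psi_\omega)]\le\frac3\rho\sum_t\alpha_t\mathfrak G_m(H_{k_t}).\tag{10}$$

Let $P_f=\mathrm E[\Phi\circ\Delta_g]$. Let $\chi$ be $0$ below $1/8$, $1$ above $7/8$, and linear in between. By Lemma 6,

$$1_{\rho_f\le0}\le\chi\circ P_f\le1_{\rho_f\le\max(\rho,\theta\sqrt{v_f})}.$$

We apply Lemma 7 with $J=1$ and $L=4/3$, and use (8), (10) and Jensen's inequality. With probability at least $1-\delta$, for all $f$,

$$R(f)\le\widehat R_{S,\rho,\theta}(f)+\frac83\bigg[\frac3\rho\sum_t\alpha_t\mathfrak G_m(H_{k_t})+\sqrt{\frac{2\,\mathrm E[\Lambda_\omega]}m}+\sqrt{\frac2m}\bigg]+\sqrt{\frac{\log\frac1\delta}{2m}}.$$

The theorem follows from (9) and $\Xi\ge1$. □

### A.3 Auxiliary results

**Lemma 6.** *Assume $\theta^2\le\rho$. For every $(x,y)$, the sampled ensemble $g$ has the following properties.*

1. *With probability at least $11/12$, $|g(x,y)-f(x,y)|\le\mu(f(x,y))/12$.*
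2. *If $\rho_f(x,y)\le0$, then $\Delta_g(x,y)\le0$ with probability at least $7/8$.*
3. *If $\rho_f(x,y)>\max(\rho,\theta\sqrt{v_f(x,y)})$, then $\Delta_g(x,y)\ge2\rho/3$ with probability at least $7/8$.*

*Proof.* Write $g(x,\cdot)-f(x,\cdot)=\xi+\zeta$, where $\xi$ collects the terms $t\in I$ and $\zeta$ the others.

For independent centered random vectors $X_t$ and $q\ge2$, Nemirovski's inequality states that $\mathrm E\|\sum_tX_t\|_q^2\le(q-1)\sum_t\mathrm E\|X_t\|_q^2$ [Dümbgen et al., 2010]. Take $q=2\log(eB)$, so that $\|h_t(x,\cdot)\|_q^2\le B^{2/q}\le e$. Using $r\ge\Xi$, we get

$$\mathrm E\|\xi\|_\infty^2\le2e\log(eB)\sum_{t\in I}w_t\alpha_t\le\frac{2e\rho^2}{C_0}.$$

Next, let $w=\theta^2/C_0$. For each label $y'$, the variance of $\zeta_{y'}$ is $w\sum_{t\notin I}\alpha_th_t(x,y')^2\le wf(x,y')$. Markov's and Chebyshev's inequalities give

$$\Pr\Big[\|\xi\|_\infty>\frac\rho{24}\Big]\le\frac1{24},\qquad\Pr\Big[|\zeta_{y'}|>\frac{\theta\sqrt{f(x,y')}}{24}\Big]\le\frac1{24}.\tag{11}$$

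This proves the first claim. In what follows, let $s=f(x,y)$.

For the second claim, choose $y'\ne y$ with $s'=f(x,y')\ge s$. Apply (11) to $\xi$, $\zeta_y$ and $\zeta_{y'}$. With probability at least $7/8$,

$$g(x,y)\le s+\frac{\mu(s)}{12},\qquad g(x,y')\ge s'-\frac{\mu(s')}{12}\ge s-\frac{\mu(s)}{12}.$$

On that event, $\varphi(g(x,y))\le\varphi(s)+\mu(s)/12=s-\mu(s)/12$, so $\Delta_g(x,y)\le0$.

For the third claim, let $\gamma=\rho_f(x,y)$, so that $\gamma\ge\mu(s)$. Consider a label $y'\ne y$ with score $s'\le s-\gamma$. If $s'=0$, then $\zeta_{y'}=0$. Otherwise, since $h_t\in[0,1]$, for every $\lambda\ge0$,

$$\log\mathrm E\big[e^{\lambda\zeta_{y'}/w}\big]=\sum_{t\notin I}\frac{\alpha_t}w\Big(e^{\lambda h_t(x,y')}-1-\lambda h_t(x,y')\Big)\le\frac{s'}w(e^\lambda-1-\lambda).$$

Take $\lambda=\lambda_0/24$ with $\lambda_0=\log(s/s')$. Comparing power series gives

$$e^\lambda-1-\lambda\le\frac{e^{\lambda_0}-1-\lambda_0}{576}\le\frac{\lambda_0(e^{\lambda_0}-1)}{1152}.$$

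Since $s'(e^{\lambda_0}-1)=s-s'$ and $C_0=72\cdot1152$, Chernoff's bound yields

$$\Pr\Big[\zeta_{y'}>\frac{s-s'}{24}\Big]\le e^{-72X},\qquad X=\frac{(s-s')\log(s/s')}{\theta^2}.$$

We bound $X$ from below in two ways. Since $s-s'>\rho\ge\theta^2$, we have $X\ge\log(s/s')$. Since $\log(s/s')\ge(s-s')/s$, we also have $X\ge\gamma^2/(s\theta^2)\ge\log(e\kappa_f)$. Hence $e^{-72X}\le(s'/s)^2(e\kappa_f)^{-70}$. By the definition of $\kappa_f$, the sum of these bounds over $y'\ne y$ is at most $e^{-70}$.

We combine this with (11) for $\xi$ and $\zeta_y$. With probability at least $7/8$, for all $y'\ne y$,

$$g(x,y')\le s-\frac{23}{24}\gamma+\frac\rho{24}\le s-\frac{11}{12}\gamma,\qquad\varphi(g(x,y))\ge\varphi(s)-\frac{\mu(s)}{12}\ge s-\frac\gamma4.$$

On that event, $\Delta_g(x,y)\ge2\gamma/3\ge2\rho/3$. □

**Lemma 7.** *Let $(\Psi_\omega)$ be countably many classes of functions from $\mathcal X\times\mathcal Y$ to $[0,1]$, and let $\sum_\omega e^{-\Lambda_\omega}\le1$. Associate with each $f$, independently of $S$, at most $J$ random pairs $(\omega_j,\psi_j)$ with $\psi_j\in\Psi_{\omega_j}$. Define*

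$$P_f=\mathrm E\sum_j\psi_j,\qquad\operatorname{pen}(f)=\mathrm E\sum_j\Big[\mathfrak R_m(\Psi_{\omega_j})+\sqrt{2\Lambda_{\omega_j}/m}\Big],$$

*and assume that $\operatorname{pen}(f)$ is finite. Let $\chi:\mathbb R\to[0,1]$ be $L$-Lipschitz. With probability at least $1-\delta$, for all $f$,*

$$\mathrm E_{\mathcal D}[\chi\circ P_f]\le\mathrm E_S[\chi\circ P_f]+2L\Big(\operatorname{pen}(f)+J\sqrt{2/m}\Big)+\sqrt{\frac{\log\frac1\delta}{2m}}.$$

*Proof.* Write $z_i=(x_i,y_i)$, and let

$$F(S)=\sup_f\big\{\mathrm E_{\mathcal D}[\chi\circ P_f]-\mathrm E_S[\chi\circ P_f]-2L\operatorname{pen}(f)\big\}.$$

Changing one example changes $F$ by at most $1/m$. By McDiarmid's inequality, it suffices to show that $\mathrm E[F]\le2LJ\sqrt{2/m}$. Symmetrization and contraction give

$$\mathrm E[F]\le2\,\mathrm E\sup_f\Big\{\frac1m\sum_i\sigma_i\chi(P_f(z_i))-L\operatorname{pen}(f)\Big\}\le2L\,\mathrm E\sup_f\Big\{\frac1m\sum_i\sigma_iP_f(z_i)-\operatorname{pen}(f)\Big\}.$$

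Contraction remains valid in the presence of the penalty [Meir and Zhang, 2003]. Indeed, it is proved one sign at a time from the following inequality, which holds for arbitrary $u$ and $P$:

$$\mathrm E_\sigma\sup_f\{u(f)+\sigma\chi(P(f))\}\le\tfrac12\sup_{f,f'}\{u(f)+u(f')+L|P(f)-P(f')|\}=\mathrm E_\sigma\sup_f\{u(f)+\sigma LP(f)\}.$$

Now let

$$Z_\omega=\sup_{\psi\in\Psi_\omega}\frac1m\sum_i\sigma_i\psi(z_i),\qquad U=\sup_\omega\Big(Z_\omega-\mathfrak R_m(\Psi_\omega)-\sqrt{2\Lambda_\omega/m}\Big)_+.$$

By linearity, $\frac1m\sum_i\sigma_iP_f(z_i)-\operatorname{pen}(f)\le JU$ for every $f$. Changing one pair $(z_i,\sigma_i)$ changes $Z_\omega$ by at most $2/m$. McDiarmid's inequality and the union bound give, for $u>0$,

$$\Pr[U>u]\le\sum_\omega e^{-\Lambda_\omega-mu^2/2}\le e^{-mu^2/2}.$$

Thus $\mathrm E[U]\le\sqrt{2/m}$, which completes the proof. □

## B Proof of Theorem 2

Points with a large score require a large sampled ensemble, but such points are rare. We use a small pilot ensemble to decide, at each point, how large an ensemble to consult.

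We need the following standard estimate, obtained by combining Proposition 2.1 of Giné and Guillou [2001] with the covering bound of Haussler [1995]. Let $\Psi$ be a class of $\{0,1\}$-valued functions of VC-dimension at most $V$, where $V\ge1$. If its members have expectation at most $q\in(0,1]$, then

$$\mathfrak R_m(\Psi)\le C\bigg(\sqrt{\frac{qV\log(e/q)}m}+\frac{V\log(e/q)}m\bigg).\tag{12}$$

*Proof.* Fix $f$ with $\mathrm E_{\mathcal D}[f(x,y)]\le a$, and let $\varepsilon=\sqrt{D\log(\Gamma D)/m}$. We may assume $\varepsilon\le1$, since the bound is otherwise trivial. As $K_a(f)\ge\sqrt a$ and $\rho\le a$, we have $D\ge1/a$.

*Levels.* Let $J_0=\lceil\log_2(1/a)\rceil$. For $0\le j\le J_0$, set $a_j=\min(1,2^ja)$ and $\theta_j=\rho/\sqrt{a_j\beta_a}$. Then $\theta_j^2\le\rho$ and $\Xi_{\rho,\theta_j}(f)^2\le2^jD$.

Let $g_0,\ldots,g_{J_0}$ be independent sampled ensembles with parameters $(\rho,\theta_j)$, and let $\Delta_j$ be the shifted margin of $g_j$. Let the pilot $g'$ be a further independent copy of $g_0$. The level $\iota(z)$ of $z=(x,y)$ is the smallest $j$ with $a_j\ge\min(1,2g'(x,y))$. It has two properties.

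First, $f(x,y)\le a_{\iota(z)}$ with probability at least $11/12$. This is clear if $s=f(x,y)\le a$. Otherwise $\max(\rho,\theta_0\sqrt s)\le s$, and Lemma 6(1) gives $2g'(x,y)\ge s$ with that probability.

Second, $\iota(z)=j\ge1$ implies $2g'(x,y)>2^{j-1}a$. Hence $2^{\iota(z)}\le1+4g'(x,y)/a$ at every point. Writing $q_j=\Pr_{z\sim\mathcal D}[\iota(z)=j]$ and using $\mathrm E[g']=f$, we obtain

$$\mathrm E\sum_j2^jq_j\le5.\tag{13}$$

*Surrogate loss.* Let $u_j=\lceil16(2+9C_0)2^jD\rceil$. By (9) and Markov's inequality, the type of $g_j$ has length above $u_j$ with probability at most $1/16$. The same holds for $g'$ and $u_0$.

Let $j^*=\min(J_0,\lfloor\log_2(1/\varepsilon)\rfloor)$. For $j\le j^*$, set $\psi_j=0$ if $g'$ or $g_j$ exceeds its length bound. Otherwise, set

$$\psi_j(z)=1_{\iota(z)=j}\,1_{\Delta_j(z)\le0}.$$

Let $P_f=\mathrm E\sum_{j\le j^*}\psi_j$. Conditioning on $g'$ gives the following two bounds.

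- If $\rho_f(z)\le0$, then Lemma 6(2) gives $P_f(z)\ge\frac78-\frac2{16}-\Pr[\iota(z)>j^*]$.
- If $\rho_f(z)>\rho$, then $P_f(z)\le\frac1{12}+\frac18<\frac14$. Indeed, whenever $f(x,y)\le a_j$, (4) and $\beta_{a_j}\le\beta_a$ give $\theta_j\sqrt{v_f(z)}\le\rho$, so Lemma 6(3) applies to $g_j$.

Let $\chi$ be $0$ below $1/4$, $1$ above $3/4$, and linear in between, so that it is 2-Lipschitz. The quantity $\mathrm E_{z\sim\mathcal D}\Pr[\iota(z)>j^*]$ is zero if $j^*=J_0$. Otherwise it is at most $5\varepsilon$, by (13). Therefore

$$R(f)\le\mathrm E_{\mathcal D}[\chi\circ P_f]+10\varepsilon,\qquad\mathrm E_S[\chi\circ P_f]\le\widehat R_{S,\rho}(f).\tag{14}$$

*Classes.* For $0\le i,j\le J_0$ and an integer $u\ge1$, consider all functions $1_{\iota=j}1_{\Delta_j\le0}$ built from two ensembles whose types have length at most $u$. Let $\Psi_{i,j,u}$ consist of the zero function and those of these functions whose $\mathcal D$-expectation is at most $2^{-i}$. These classes do not depend on $f$. Set $\Lambda_{i,j,u}=2\log(2u(J_0+1))$, so that $\sum e^{-\Lambda_{i,j,u}}\le1$.

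By (8), there are at most $e^u$ types of length at most $u$. By (7), each has at most $(\Gamma M)^u$ restrictions to $M$ points. Thus $\Psi_{i,j,u}$ induces at most $1+(e\Gamma M)^{2u}$ patterns on $M$ points, and its VC-dimension is at most $Cu\log(\Gamma u)$. Since $2^j\le2/a\le2D$, for $u=u_j$ this is at most

$$C2^jD\log(\Gamma D)=C2^j\varepsilon^2m.$$

*Penalty.* Let $i_j$ be the largest $i\le J_0$ with $q_j\le2^{-i}$. Then $\psi_j\in\Psi_{i_j,j,u_j}$ and $a/2\le2^{-i_j}\le2q_j+2^{-J_0}$. By (13), $\mathrm E\sum_j2^{j-i_j}\le12$. Inequality (12), the Cauchy–Schwarz inequality and $2^{j^*}\le1/\varepsilon$ now give

$$\mathrm E\sum_{j\le j^*}\mathfrak R_m(\Psi_{i_j,j,u_j})\le C\varepsilon\sqrt{12(J_0+1)\log\frac ea}+C2^{j^*}\varepsilon^2\log\frac ea\le C\varepsilon\log\frac ea.$$

Moreover, $\Lambda_{i_j,j,u_j}\le C\log(\Gamma D)\le C\varepsilon^2m$. It follows that

$$\operatorname{pen}(f)+(J_0+1)\sqrt{2/m}\le C\varepsilon\log(e/a).$$

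Lemma 7, with $J=J_0+1$ and $L=2$, together with (14), concludes the proof. □

## C Proofs of the lower bounds

We say that a set of ensembles *$\rho$-shatters* a set of labeled points if, for every subset, some ensemble misclassifies that subset and has margin above $\rho$ on the other points. In both proofs, we use Lemma 8 to construct a large $\rho$-shattered set and then apply Lemma 9. These lemmas are given in Section C.3.

### C.1 Proof of Theorem 4

*Parameters.* By continuity, there is $\tau>0$ such that the numbers $s_t=\min(1,\ell_t/\tau)$ satisfy $\sum_t\alpha_ts_t=a$. Let $W=\sum_t\alpha_t\sqrt{s_t\ell_t}$. We claim that

$$a\sqrt\tau\le W\le K\le2W.\tag{15}$$

The first inequality follows from $s_t\tau\le\ell_t$. For the second, fix any set $I$, use $s_t\le1$ on $I$, and use the Cauchy–Schwarz inequality on its complement. For the third, take $I=\{t:\ell_t\ge\tau\}$. The sum over $I$ in (3) is then at most $W$. Since $\sum_{t\notin I}\alpha_t\ell_t\le a\tau$, the other term is at most $a\sqrt\tau\le W$.

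Let $q=\lfloor\log_2c\rfloor$ and $M_0=\lfloor(K/(100\rho))^2\rfloor$. The assumptions give $K/\rho\ge200$, and hence $\ell_t\ge100$. Together with (15) and $\rho\le a/200$, they also give $M_0\ge\max(\ell_t,\tau)$, that is, $1/s_t\le M_0/\ell_t$. Set

$$b_t=\lceil1/s_t\rceil,\qquad L_t=\lfloor\ell_t/2\rfloor,\qquad Q_t=\Big\lceil\frac{M_0}{b_tL_t}\Big\rceil,\qquad\gamma_t=\frac1{\sqrt{3Q_t}}.$$

Then $b_t,Q_t\le M_0$. Using $b_t\le2/s_t$ and $L_t\ge\ell_t/4$, we get

$$b_t^2Q_t\le\frac{b_tM_0}{L_t}+b_t^2\le\frac{12M_0}{s_t\ell_t}.\tag{16}$$

*Construction.* The inputs are the pairs $x=(u,j)\in[M_0]\times[q]$. We identify $2^q$ of the classes with $\{0,1\}^q$ and give the others score zero. Every input has the true label $\mathbf 0$.

Choose codewords $E(y)\in\{\pm1\}^{6q}$, for $y\in\{0,1\}^q$, such that $\langle E(y),E(y')\rangle\le3q$ whenever $y\ne y'$. They can be chosen greedily, since by Hoeffding's inequality each codeword excludes at most a fraction $e^{-3q/4}<2^{-q}$ of the cube.

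For each $t$, embed $[M_0]$ into $[b_t]\times[L_t]\times[Q_t]$, and let $A$ be the matrix of Lemma 8 with $Q_t$ columns. The members of $G_t$ are indexed by a position $r\in[6q]$, a block $b\in[b_t]$, a row $\nu$ of $A$, and a vector $\xi\in\{\pm1\}^{L_t}$. At an input $(u,j)$ with $u=(b',l,i)$, such a function vanishes if $b'\ne b$. If $b'=b$, it is given by

$$h(x,\mathbf 0)=\frac12\Big(1+\frac34\gamma_t\Big),\qquad h(x,y)=\frac{y_j}2\big(1+E(y)_r\,\xi_l\,A_{\nu,i}\big)\quad(y\ne\mathbf 0).$$

All these values lie in $[0,1]$. By the lower bound assumed on $\ell_t$,

$$|G_t|\le96\,q\,M_0^5\,2^{\ell_t/2}\le q\,(K/\rho)^{10}e^{\ell_t/2}\le e^{\ell_t}/T.$$

*Shattering.* Fix a subset of the inputs. For each $u$, let $\sigma_u\in\{0,1\}^q$ indicate the indices $j$ for which $(u,j)$ belongs to the subset. For each $(r,b,l)$, Lemma 8 provides a vector $w^{r,b,l}$ with entries in $[-1,1]$ such that

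$$\mathrm E_\nu\big[w^{r,b,l}_\nu A_{\nu,i}\big]=\gamma_tE(\sigma_u)_r\qquad\text{whenever }u=(b,l,i).$$

Draw $(r,b,\nu)$ uniformly, and then draw each sign $\xi_l$ with mean $w_\nu^{r,b,l}$. The expectation of the resulting function is some $f_t\in\operatorname{conv}(G_t)$. For $f=\sum_t\alpha_tf_t$, we find

$$f(x,\mathbf 0)=a'+\frac34\eta,\qquad f(x,y)=y_j\Big(a'+\eta\,\frac{\langle E(y),E(\sigma_u)\rangle}{6q}\Big)\quad(y\ne\mathbf 0),$$

where $a'=\sum_t\frac{\alpha_t}{2b_t}\le\frac a2$ and $\eta=\sum_t\frac{\alpha_t\gamma_t}{2b_t}\le a'$. In particular, $f(x,\mathbf 0)\le a$. By (15) and (16),

$$\eta\ge\frac W{12\sqrt{M_0}}\ge\frac{100}{24}\rho>4\rho.$$

If $(\sigma_u)_j=1$, the label $y=\sigma_u$ has score $a'+\eta$, so the point is misclassified. If $(\sigma_u)_j=0$, every label with $y_j=1$ differs from $\sigma_u$ and has score at most $a'+\eta/2$. The margin is then at least $\eta/4>\rho$.

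We have $\rho$-shattered $M=qM_0$ points, and $K^2\log_2(c)/(200\rho)^2\le M\le m$. Lemma 9 concludes the proof. □

### C.2 Proof of Theorem 5

Let $Q=\lfloor n^2/(100c^2\rho^2)\rfloor$, so that $Q\ge100$. Let $A$ be the matrix of Lemma 8 with $Q$ columns. For $y\in[c]$ and $i\in[Q]$, consider the point with label $y$ whose first feature is $y$ and whose next features are the entries of column $i$ of $A$. This uses at most $16Q^4+1\le\rho^{-8}$ features, and we set the remaining ones to zero.

Divide $[c]$ into $b\le5c/n$ intervals, each containing at most $\lfloor(n-1)/2\rfloor$ classes. This is possible since $\lfloor(n-1)/2\rfloor\ge n/4$. Given signs $u_{y,i}$, Lemma 8 provides vectors $w^y$ with $\mathrm E_\nu[w^y_\nu A_{\nu,i}]=u_{y,i}/\sqrt{3Q}$.

For each interval and each row $\nu$, we build a tree as follows.

- It uses the first feature to isolate each class $y$ of the interval, and outputs the uniform distribution outside the interval.
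- In the branch of class $y$, it tests the feature $A_{\nu,i}$. It assigns probability $\frac12(1+w^y_\nu A_{\nu,i})$ to $y$, and the rest to the next class in cyclic order.

This tree has at most $2\lfloor(n-1)/2\rfloor+1\le n$ internal nodes.

Let $f$ be the uniform average of these trees. At the point $(y,i)$, the trees of the other intervals add the same amount to every class. The remaining trees add $\frac1{2b}(1+u_{y,i}/\sqrt{3Q})$ to $y$ and $\frac1{2b}(1-u_{y,i}/\sqrt{3Q})$ to the next class. The margin is therefore $u_{y,i}/(b\sqrt{3Q})$, and $b\sqrt{3Q}\le\sqrt3/(2\rho)<1/\rho$.

We have $\rho$-shattered $M=cQ$ points, and $n^2/(200c\rho^2)\le M\le m$. The uniform distribution on these points has equiprobable classes, so Lemma 9 concludes the proof. □

### C.3 Auxiliary results

Both lemmas are standard applications of the fourth moment method [Berger, 1997]. They rely on the inequality $\mathrm E|X|\ge(\mathrm EX^2)^{3/2}(\mathrm EX^4)^{-1/2}$, which follows from Hölder's inequality.

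**Lemma 8.** *For every $Q\ge1$, there is a sign matrix $A$ with $Q$ columns and at most $16Q^4$ rows that has the following property. For every $u\in[-1,1]^Q$, some vector $w$ with entries in $[-1,1]$ satisfies $\mathrm E_\nu[w_\nu A_{\nu,i}]=u_i/\sqrt{3Q}$ for all $i$, where $\nu$ is a uniformly random row.*

*Proof.* Take a field of characteristic two with between $Q$ and $2Q$ elements. Index the rows by the polynomials of degree at most three, and the columns by $Q$ distinct field elements. Let each entry be the first bit of the corresponding evaluation, written as a sign.

The entries of a random row are uniform and four-wise independent. Hence, for every $\lambda\in\mathbb R^Q$,

$$\mathrm E_\nu|\langle A_\nu,\lambda\rangle|\ge\frac{\|\lambda\|_2}{\sqrt3}\ge\frac{\|\lambda\|_1}{\sqrt{3Q}}.$$

The left-hand side is the support function of the compact convex set $\{\mathrm E_\nu[w_\nu A_\nu]:\|w\|_\infty\le1\}$. The right-hand side is that of the cube $(3Q)^{-1/2}[-1,1]^Q$. The first set therefore contains the second. □

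**Lemma 9.** *Suppose that a set of ensembles $\rho$-shatters $M\ge100$ labeled points, and let $\mathcal D$ be uniform on these points. If $m\ge M$, then with probability at least $1/2$ one of the ensembles satisfies $R(f)\ge\widehat R_{S,\rho}(f)+\frac1{14}\sqrt{M/m}$.*

*Proof.* Choose the ensemble associated with the subset of points whose empirical frequency is below $1/M$. Its gap is the total variation distance $Z$ between $\mathcal D$ and the empirical distribution.

Let $X$ be a centered binomial variable with parameters $m$ and $1/M$. Its variance $v$ is at least $m/(2M)\ge1/2$, and $\mathrm EX^4\le3v^2+v\le5v^2$. Thus

$$\mathrm E[Z]=\frac M{2m}\mathrm E|X|\ge\frac M{2m}\sqrt{\frac v5}\ge\frac17\sqrt{\frac Mm}.$$

By McDiarmid's inequality, $Z\ge\frac1{14}\sqrt{M/m}$ with probability at least $1-e^{-M/98}\ge1/2$. □

## D Relationship with other bounds

The Rademacher term of Theorem 1 is, up to its constant, that of Theorem 7 of Cortes et al. [2016]. What is new in Theorem 1 is the normalized margin and the term $\Xi_{\rho,\theta}$. The factor $c$ in (6) cannot be removed by a better contraction inequality alone. The complexity of a maximum of $c$ scores can be of order $c$ times that of a single score on the same sample [Maximov and Reshetova, 2015, Foster and Rakhlin, 2019].

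The worst-case bounds of Lei et al. [2019] and Foster and Rakhlin [2019] apply to arbitrary real-valued classes, and for some such classes they are incomparable with Theorem 1. For $\{0,1\}$-valued families such that $\Pi_1(H)$ has VC-dimension $V$, condition (7) holds with $k=cV$ and $\Gamma=e$. Theorem 2 with $a=1$ then gives a dependence $\sqrt c$ up to logarithms, with mixture weights and without a logarithm of $m$. Biggs et al. [2022] give PAC-Bayesian margin bounds for votes of finitely many label predictors. Reeve and Kabán [2020] obtain faster rates in $m$ when the empirical loss is small, a regime that we do not study.

Our proofs build on several earlier ideas. Sampling from the ensemble goes back to Maurey and to Schapire et al. [1998]. The union bound over the families of the sampled classifiers is due to Cortes et al. [2014]. Koltchinskii and Panchenko [2005] showed that a small variance among the base classifiers reduces the number that must be sampled. The quantity $K_a$ is Peetre's $K$-functional between $L_1$ and $L_2$, restricted to decompositions with disjoint supports.

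Larsen and Schalburg [2025] removed the logarithm of $m$ for finite binary base sets by applying contraction to an averaged sampled loss. Their argument uses the fact that the law of the sampled margin depends only on the margin of $f$. That fails with several classes, and Lemma 7 instead applies contraction to a function of the averaged loss itself. Finally, lower bounds for binary votes were proved by Grønlund et al. [2019]. Theorem 4 adds the joint dependence on the number of classes, the score level and the mixture weights.
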